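# Which close formations let birds save equally? Echelons and V's in a dissipating wake

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Hendrickx found that, in a fixed-wing model with a dissipating wake, the observed echelon formations are neither Nash equilibria nor optima of the total energy saving. We ask instead which formations give all birds the same saving. We fix the lateral spacing and bound the longitudinal gap between neighbors. Under monotonicity conditions on the benefit, we prove that the only such formations of an infinite flock are straight echelons, including the line abreast, and forward-pointing V's with asymptotically straight arms. In a finite flock the same holds approximately, outside a number of birds that does not depend on the flock size.

We then show that these shapes emerge without position feedback. With inertia neglected, birds flying at constant efforts converge to a unique formation from every initial state within the gap bound, provided the efforts satisfy explicit inequalities that compensate the birds near the ends. We verify the conditions on the benefit for the fixed-wing model, at one lateral spacing close to the optimal one, for gaps up to 1.5 wingspans and any interaction range. In this setting an infinite equal-saving V exists with the wake dissipation of that model, and does not exist without dissipation.

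## I. Introduction

Geese and other large migrants travel in oblique lines, either single (echelon) or joined at a forward apex (V) [1]. The usual explanation is that each bird profits from the upwash beside its neighbors [2], [3]. This accounts for the lateral spacing but not for the shape. By Munk's stagger theorem [4], the total saving in an ideal wake does not depend on the longitudinal positions.

Shi and Hendrickx [5] added wake dissipation to the fixed-wing model and asked whether echelons then arise from maximizing the individual or the total saving. Their answer was negative in both cases. A numerical follow-up [6] recovered line formations by adding non-aerodynamic objectives. Other works obtain V's through feedback laws in wakes with a prescribed streamwise peak [7], [8], or optimize a single flapping follower behind a leader [9].

An older idea is that the shape serves to share the saving. Lissaman and Shollenberger [2] computed that equal sharing requires a swept formation, and argued that such a formation is self-stabilizing. Hummel [3] computed the distribution of savings in various formations, and Sugimoto [10] found stable formations of wings at prescribed thrust numerically. Passive ordering has also been observed for flapping wings in tandem [11]. These works treat particular configurations. To our knowledge, there is no classification of the equal-saving formations, and no proof that a flock of arbitrary size reaches one.

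We provide both, for a fixed lateral spacing and longitudinal gaps bounded by a constant $L$, under three assumptions on the benefit.

1. An infinite formation with equal savings is an echelon or a forward V (Theorem 1). Zigzags, W's and inverted V's are impossible. An approximate version holds in finite flocks, uniformly in their size (Theorem 2).
2. In a first-order model of flight at constant efforts, we characterize the efforts that preserve the gap bound. For all of them the flock converges to a unique formation, which is an approximate echelon or V and is optimal for the worst-off bird (Theorem 3).
3. For every flock of at least three birds and every spacing in $(0,L]$, explicit efforts produce a symmetric V, with an explicit bound on its deviation from straight arms (Theorem 4). For a two-parameter family of end efforts, we determine the spacing selected by a large flock (Theorem 5).

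The assumptions hold for the model of [5] with $L=1.5$ wingspans, after increasing the lateral spacing by $0.0008$ wingspan. Some compensation of the end birds is unavoidable in large flocks (Proposition 2).

The mechanism is the property that excludes cooperative optima in [5]: the mutual benefit of two birds decreases with their longitudinal distance. The leader of a V saves less than a bird in a line abreast. Dissipation lets the birds on the arms save equally little, and this ties the slope of the arms to the common saving.

The tools are standard in other settings. We use comparison with translates and reflections [12], set invariance [13] and consensus contraction [14]. The V is analogous to a discrete shock [15], and Theorem 5 to the boundary-induced phase transitions of driven particle systems [16].

Section II sets up the problem. Section III classifies the formations and Section IV treats their emergence. Section V applies the results to the fixed-wing model and Section VI concludes. The Appendix verifies the assumptions.

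## II. Preliminaries

### A. Notations

A *block* is a set of consecutive integers. Sums over $m$ run over $m\ge1$ unless indicated. Inequalities on derivatives of Lipschitz functions hold almost everywhere.

### B. Formations, benefits and efforts

Birds are labeled by $\{0,\dots,n\}$ or by $\mathbb Z$. Bird $i$ has lateral position $i\beta$ and longitudinal position $x_i$, counted positively forward. Formations that differ by a common shift are identified. The *gaps* are $g_i=x_{i+1}-x_i$, and a formation is *cohesive* if $|g_i|\le L$ for all $i$.

Let $f_m(t)$ be the benefit that a bird receives from a bird $m$ places away when it is a signed distance $t$ ahead of that bird. The saving of bird $i$ is
$$u_i(x)=\sum_{j\ne i}f_{|i-j|}(x_i-x_j). \tag{1}$$
The two-hop model of [5] has $f_m=0$ for $m>2$. We also allow all pairs to interact. Define
$$S_m(t)=f_m(t)+f_m(-t),\qquad H(s)=\sum_m S_m(ms).$$

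An *echelon* has all gaps equal to some $s$, and $s=0$ is the line abreast. In an infinite echelon every bird saves $H(s)$. A formation on $\mathbb Z$ is a *V with spacing* $d>0$ if $g_i\to d$ as $i\to-\infty$ and $g_i\to-d$ as $i\to+\infty$. A formation is *balanced at level* $\lambda$ if it is cohesive and $u_i=\lambda$ for all $i$.

Upwash tilts the lift forward, and so lowers the drag of bird $i$ in proportion to $u_i$ [3], [8]. Suppose that each bird keeps a constant thrust, that drag grows linearly with speed near the cruise speed, and that inertia is negligible. After rescaling time,
$$\dot x_i=u_i(x)+e_i,\qquad i=0,\dots,n, \tag{2}$$
where the constant $e_i$ is the *effort* of bird $i$. Only differences of efforts affect the shape. No bird measures a longitudinal position.

### C. Problem formulation

*Problem 1.* Which formations are balanced, and does the dynamics (2) produce them?

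We use the following assumptions. The first says that, within the cohesive range, a bird gains by falling back.

**Assumption 1.** Each $f_m$ is Lipschitz, nonnegative and nonincreasing on $[-mL,mL]$. The numbers $\bar f_m=f_m(-mL)$ are summable, and $f_1'\le-c<0$ on $[-L,L]$.

The second expresses dissipation.

**Assumption 2.** Each $S_m$ is nonincreasing on $[0,mL]$, and $S_1'\le-\gamma<0$ on $[0,L]$.

Together they make $H$ continuous, even and strictly decreasing on $[0,L]$. The third is needed only for the dynamics. It says that certain displacements of a bird are felt less by the farther of two birds.

**Assumption 3.** For every $m\ge1$:

(a) If $|s|\le L$ and $|t|\le m|s|$, then
$$|f_{m+1}(t+s)-f_{m+1}(ms+s)|\le|f_m(t)-f_m(ms)|.$$

(b) Let $D_m=f_m-f_{m+1}$. If $-mL\le t<t'\le mL$ and $t'\ge0$, then $D_m(t)\ge D_m(t')$, with strict inequality when $m=1$.

We often take *local limits*. Consider cohesive formations $x^\nu$ and birds $i_\nu$ whose distance from the ends of their flocks, if there are ends, tends to infinity. Along a subsequence, $x^\nu_{i_\nu+i}-x^\nu_{i_\nu}$ converges for every $i$ to a cohesive formation on $\mathbb Z$. The savings converge too, since $\sum\bar f_m<\infty$.

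## III. Classification of balanced formations

### A. Infinite flock

Consider the two birds on either side of the largest gap. Compared with the rear one, the front one is at least as far ahead of each corresponding neighbor. Their savings can therefore be equal only if the adjacent gaps are equally large.

**Lemma 1.** Under Assumption 1, let $x$ be balanced on $\mathbb Z$ at level $\lambda$, and let $G$ be $\sup_i g_i$ or $\inf_i g_i$. Then the echelon with gap $G$ is a local limit of $x$, and $H(G)=\lambda$.

*Proof.* Let $G=\sup_i g_i$; the other case follows by reversing the labels. Take a local limit $y$ along birds with $g_{i_\nu}\to G$. It is balanced at level $\lambda$, and its gaps satisfy $g'_j\le g'_0=G$. Since $y_1-y_{j+1}=y_0-y_j+G-g'_j$,
$$0=u_1(y)-u_0(y)=\sum_{j\ne0}\Big[f_{|j|}(y_0-y_j+G-g'_j)-f_{|j|}(y_0-y_j)\Big].$$
Every term is nonpositive, so every term vanishes. The terms $j=\pm1$ give $g'_{\pm1}=G$. By induction all gaps of $y$ equal $G$, and hence $\lambda=H(G)$. ∎

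Next, a bird at the bottom of a wide hollow saves almost $H(0)$ or more.

**Lemma 2.** Under Assumption 1, for each $\mu<H(0)$ there is an integer $M$ with the following property. In a block of a cohesive formation on which $u_i\le\mu$, no $M$ consecutive negative gaps lie to the left of $M$ consecutive positive gaps.

*Proof.* Choose $M$ with $2\sum_{m\le M}f_m(0)>\mu$. If two such runs exist, let $i$ minimize $x_i$ between the start of the first and the end of the second. Then $x_i\le x_{i\pm m}$ for $m\le M$. Hence $u_i\ge2\sum_{m\le M}f_m(0)>\mu$, a contradiction. ∎

We call such runs *falling* and *rising*, respectively.

**Theorem 1.** Under Assumptions 1 and 2, let $x$ be balanced on $\mathbb Z$ at level $\lambda$. Then $\lambda=H(d)$ for a unique $d\in[0,L]$. Either $x$ is an echelon with gap $\pm d$, or $d>0$ and $x$ is a V with spacing $d$.

*Proof.* By Lemma 1 and the monotonicity of $H$, the number $d$ exists and both $\sup g_i$ and $\inf g_i$ belong to $\{d,-d\}$. If they coincide, $x$ is an echelon.

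Otherwise $d>0$ and $\inf g_i=-d$. Apply Lemma 2 with $\mu=\lambda<H(0)$. By Lemma 1, $x$ contains a falling run, so it has no rising run farther to the right.

Let $y$ be any local limit of $x$ along $i_\nu\to+\infty$. It is balanced at level $\lambda$ and has no rising run. By Lemma 1, the supremum of its gaps is not $d$, so it is $-d$. Thus all gaps of $y$ equal $-d$. This holds for every such $y$, so $g_i\to-d$ as $i\to+\infty$. Reversing the labels gives $g_i\to d$ as $i\to-\infty$. ∎

Corollary 1 below shows that the V's exist when Assumption 3 also holds. Without dissipation they do not.

**Proposition 1.** Suppose that Assumption 1 holds and every $S_m$ is constant. Then no V on $\mathbb Z$ is balanced.

*Proof.* Now $H$ is constant, so the level would be $H(0)$ by Lemma 1. A V has a foremost bird with a neighbor strictly behind it. That bird saves less than $2\sum_m f_m(0)=H(0)$. ∎

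### B. Finite flock

We say that a formation is *$(\delta,K)$-straight* on the block $\{l,\dots,r\}$, with spacing $d\in[0,L]$ and apex $k\in\{l,\dots,r\}$, if
$$
\begin{aligned}
|g_i-d|&\le\delta&&\text{for } l+K\le i<k-K,\\
|g_i+d|&\le\delta&&\text{for } k+K<i\le r-K .
\end{aligned}
$$
At most $4K+1$ gaps are left uncontrolled. The cases $k=l$ and $k=r$ are approximate echelons. The others are approximate V's, whose arms may differ in length.

**Theorem 2.** Under Assumptions 1 and 2, for every $\delta>0$ there is an integer $K$ with the following property. Suppose that a cohesive formation of any size satisfies $|u_i-\lambda|\le1/K$ on a block $\{l,\dots,r\}$ with $r-l>2K$. Then it is $(\delta,K)$-straight on that block, with a spacing $d$ such that $|H(d)-\lambda|\le\delta$.

*Proof.* Suppose that there is a counterexample $(x^\nu,\lambda_\nu,l_\nu,r_\nu)$ for each $K=\nu$. Pass to a subsequence with $\lambda_\nu\to\lambda$, and let $J_\nu=\{l_\nu+\nu,\dots,r_\nu-\nu\}$. Every local limit along birds of $J_\nu$ is balanced at level $\lambda$. Hence $\lambda=H(d)$ for some $d\in[0,L]$, and $|H(d)-\lambda_\nu|\le\delta$ for large $\nu$.

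If $d=0$, all these limits are lines abreast. Then $\max_{J_\nu}|g_i|\to0$, a contradiction.

Let $d>0$, and take $M$ from Lemma 2 with $\mu=(\lambda+H(0))/2$. Let $i_\nu$ be the first index in $J_\nu$ with $|g_i-d|>\delta$, and $j_\nu$ the last with $|g_i+d|>\delta$. Both exist for large $\nu$, since otherwise $k=r_\nu$ or $k=l_\nu$ would be a valid apex.

Pass to a subsequence along which the local limits at $i_\nu$ and $j_\nu$ exist. The first limit is not the echelon with gap $d$, so by Theorem 1 it contains a falling run. Likewise the second contains a rising run. Thus $x^\nu$ has a falling run within a bounded distance of $i_\nu$, and a rising run within a bounded distance of $j_\nu$.

By Lemma 2, $j_\nu-i_\nu$ is bounded above. Then $k=i_\nu$ is a valid apex for large $\nu$, a contradiction. ∎

Theorem 2 constrains every rigid cohesive flight in which a long block of birds makes nearly the same effort, whether or not inertia matters. The block cannot in general be the whole flock. To see this, put
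$$E_n(s)=\sum_m\min\{m,n+1\}\,S_m(ms),$$
which is $o(n)$ by dominated convergence. If all $|g_i|\le s\le L$, Assumption 2 gives
$$\sum_{i=0}^n u_i=\sum_{i<j}S_{j-i}(x_j-x_i)\ \ge\ (n+1)H(s)-E_n(s)+\gamma\sum_{i=0}^{n-1}(s-|g_i|). \tag{3}$$

**Proposition 2.** Under Assumptions 1 and 2, if a formation of $n+1$ birds is balanced, then $(n+1)\sum_m f_m(mL)\le E_n(L)$. In particular, $n$ is bounded if $f_1(L)>0$.

*Proof.* The level equals $u_0\le\sum_m f_m(-mL)=H(L)-\sum_m f_m(mL)$. Insert this in (3) with $s=L$. ∎

## IV. Emergence of the formations

### A. Convergence

In the finite echelon with gap $s$, the difference $u_{i+1}-u_i$ equals
$$\varphi_i(s)=f_{i+1}\big((i+1)s\big)-f_{n-i}\big(-(n-i)s\big),$$
which is nonincreasing in $s$. For $s\in[0,L]$, consider the condition
$$\varphi_i(s)\le e_i-e_{i+1}\le\varphi_i(-s),\qquad i=0,\dots,n-1. \tag{$\mathrm C_s$}$$
It says that no gap of the two echelons with gaps $\pm s$ tends to widen, and it implies $(\mathrm C_L)$. These two echelons turn out to be the worst cases.

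**Lemma 3.** Under Assumptions 1 and 3(a), the set $\{\max_i|g_i|\le s\}$ is forward invariant for (2) if and only if $(\mathrm C_s)$ holds.

*Proof.* Necessity follows by starting from the two echelons. For sufficiency we use Nagumo's theorem [13]: a closed convex polytope is forward invariant for a Lipschitz vector field that points outward on none of its faces.

Let $g_i=s$ and $|g_j|\le s$ for all $j$. We compare each contribution to $u_{i+1}-u_i$ with its value in the echelon with gap $s$.

- The pair $i,i+1$ contributes the same amount.
- Bird $i-m$ contributes $f_{m+1}(t+s)-f_m(t)$, where $t=x_i-x_{i-m}\in[-ms,ms]$. By monotonicity and Assumption 3(a), this is at most its value at $t=ms$.
- Bird $i+1+m$ contributes $f_m(t)-f_{m+1}(t-s)$, where $t=x_{i+1}-x_{i+1+m}\in[-ms,ms]$. By Assumption 3(a) with $-s$, this is at most its value at $t=-ms$.

Hence $\dot g_i\le\varphi_i(s)-(e_i-e_{i+1})\le0$. The face $g_i=-s$ follows by reversing the labels, which preserves $(\mathrm C_s)$. ∎

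**Theorem 3.** Suppose that Assumptions 1–3 and $(\mathrm C_L)$ hold.

(i) There is a unique cohesive formation $x^*$ in which all $u_i+e_i$ are equal. From every cohesive initial state, the gaps converge exponentially to those of $x^*$.

(ii) Among cohesive formations, $x^*$ is the unique maximizer of $\min_i(u_i+e_i)$.

(iii) For every $\delta>0$ there is a $K$, independent of $n$ and of the efforts, such that $x^*$ is $(\delta,K)$-straight on $\{0,\dots,n\}$.

*Proof.* (i) By Lemma 3, cohesive solutions stay cohesive. The difference $w$ of two of them satisfies
$$\dot w_i=\sum_{j\ne i}a_{ij}(w_j-w_i),$$
where the $a_{ij}\ge0$ are bounded measurable functions of time and $a_{i,i\pm1}\ge c$.

Let $\Lambda$ bound the sums $\sum_j a_{ij}$, and let $A$ be the adjacency matrix of the path on $\{0,\dots,n\}$. The transition matrix over a unit of time is stochastic. It is entrywise at least $\exp(-\Lambda)\exp(cA)$, whose entries are positive. Therefore $\max w-\min w$ never increases, and it shrinks by a fixed factor in each unit of time.

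The time-one map is thus a contraction of the compact set of cohesive formations modulo shifts. Its unique fixed point $x^*$ attracts all solutions exponentially. The other flow maps commute with the time-one map, so they also fix $x^*$. Hence all velocities at $x^*$ are equal. Conversely, every cohesive formation with equal velocities is a fixed point.

(ii) Let $y$ be cohesive and not a shift of $x^*$. Some bird $i$ maximizes $y_i-x_i^*$ while one of its neighbors does not. By Assumption 1, $u_i(y)<u_i(x^*)$.

(iii) Condition $(\mathrm C_L)$ gives $|e_i-e_{i+1}|\le\bar f_{i+1}+\bar f_{n-i}$. Consequently
$$|u_i(x^*)-u_j(x^*)|\le2\sum_{m>N}\bar f_m\qquad\text{for } N\le i,j\le n-N. \tag{4}$$
Take $K_0$ from Theorem 2, and choose $N$ so that the right side is at most $1/K_0$. Then $K=K_0+N$ works for $n>2K$. For $n\le2K$ the claim is vacuous. ∎

*Remark 1.* If $e_i$ is read as the power reserve of bird $i$, part (ii) says that $x^*$ is a group optimum. The objective is the margin of the worst-off bird, in place of the total saving used in [5].

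### B. The V formation

For $d\in(0,L]$, choose the efforts so that
$$e_i-e_{i+1}=f_{i+1}(t_i)-f_{n-i}(t_i),\qquad t_i=d\min\{i+1,\,n-i\}. \tag{5}$$
They are symmetric and satisfy $(\mathrm C_d)$. In the two-hop model with $n\ge4$, they reduce to
$$e_0=e_n=f_1(d)+f_2(2d),\qquad e_1=e_{n-1}=f_2(2d),$$
with $e_i=0$ for all other birds.

**Theorem 4.** Under Assumptions 1–3, let $n\ge2$ and let the efforts satisfy (5). Then the limit formation is symmetric, $x_i^*=x_{n-i}^*$, and its gaps satisfy $0<g_i\le d$ whenever $2i+2\le n$. Moreover, for every $i$,
$$\big|x_i^*-x_0^*-d\min\{i,n-i\}\big|\le\frac{E_n(d)}{2\gamma}. \tag{6}$$

*Proof.* Let $\mathcal U$ be the set of symmetric formations with $0\le g_i\le d$ for $2i+2\le n$. The flow preserves symmetry, and by Lemma 3 it preserves $|g_i|\le d$. At a point of $\mathcal U$ with $g_i=0$ and $2i+2\le n$, equations (1) and (5) give
$$
\begin{aligned}
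\dot g_i={}&\sum_{m=1}^{i}\Big[D_m(x_i-x_{i+1+m})-D_m(x_i-x_{i-m})\Big]\\
&+\sum_{m=i+1}^{n-i-1}\Big[D_m(x_i-x_{i+1+m})-D_m\big((i+1)d\big)\Big].
\end{aligned}\tag{7}
$$
All arguments lie in $[-mL,mL]$ because $x_i=x_{i+1}$. In the first sum, $x_{i-m}\le\min\{x_i,x_{i+1+m}\}$. In the second, $x_i-x_{i+1+m}\le x_i-x_0\le id$. By Assumption 3(b), every term is nonnegative. Thus $\mathcal U$ is invariant, and $x^*\in\mathcal U$.

Suppose that $x^*$ has $g_i=0$ for some $i$ with $2i+2\le n$, and take the smallest such $i$. In the term $m=1$ of (7), the first argument is $x_i-x_{i+2}\le0$. The second is $g_{i-1}>0$, or $d$ if $i=0$. That term is strictly positive, contradicting $\dot g_i=0$.

Finally, for $i\le n/2$,
$$u_i=u_0+e_0-e_i\le\sum_m f_m(-md)+\sum_{m\le i}f_m(md)\le H(d).$$
By symmetry $u_i\le H(d)$ for all $i$. Then (3) gives $\gamma\sum_i(d-|g_i|)\le E_n(d)$. Each arm accounts for at most half of this sum, which proves (6). ∎

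The depth of the exact V is about $nd/2$. By comparison, the bound (6) is bounded in $n$ for a finite interaction range, and is $O(\log n)$ when $\bar f_m=O(m^{-2})$.

**Corollary 1.** Under Assumptions 1–3, for every $d\in(0,L]$ there is a balanced V on $\mathbb Z$ with spacing $d$.

*Proof.* Take a local limit of the formations of Theorem 4 at the central bird, with $n$ even. By (4) it is balanced, at a level $\lambda\le H(d)$. Its gaps lie in $[-d,d]$, so Lemma 1 gives $\lambda=H(d)$. It is symmetric, so it is not an echelon with gap $\pm d$. Theorem 1 concludes the proof. ∎

### C. Selection of the shape by the ends

We now allow the two ends to differ. For each $n$, take efforts satisfying $(\mathrm C_L)$. Assume that for some $p,q\in[-L,L]$ and every fixed $m$,
$$e_{m-1}-e_m\to f_m(mp),\qquad e_{n-m+1}-e_{n-m}\to f_m(mq)\qquad(n\to\infty). \tag{8}$$
An example is $e_i-e_{i+1}=f_{i+1}((i+1)p)-f_{n-i}((n-i)q)$. The efforts (5) satisfy (8) with $p=q=d$. A larger $p$ means a weaker left end. The next result says that the weaker end sets the spacing of the whole flock.

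**Theorem 5.** Suppose that Assumptions 1–3, $(\mathrm C_L)$ and (8) hold, and let $d=\max\{p,q,0\}$. For every $\delta>0$ there is a $K$ such that, for all $n$, the formation $x^*$ is $(\delta,K)$-straight with spacing $d$. If $p>\max\{q,0\}$, the apex can be taken at $k=n$. If $q>\max\{p,0\}$, it can be taken at $k=0$.

*Proof.* Let $\lambda_n$ be the saving of bird $\lfloor n/2\rfloor$. From any sequence of sizes tending to infinity, extract one along which $\lambda_n\to\lambda$ and
$$x_i^*-x_0^*\to y_i,\qquad x_{n-i}^*-x_n^*\to\tilde y_i\qquad(i\ge0).$$
By (4) and Theorem 1, $\lambda=H(d')$ for some $d'\in[0,L]$. By (4) and (8), the half-infinite formation $y$ satisfies
$$u_i(y)+\sum_{m>i}f_m(mp)=\lambda,\qquad i\ge0.$$
The same holds for $\tilde y$ with $q$.

*The gaps of $y$ converge to some $s_0\in\{d',-d'\}$.* The local limits of $y$ at infinity are balanced at level $\lambda$. If all of them are the echelon with gap $d'$, then $s_0=d'$. Otherwise $d'>0$ and $y$ has falling runs arbitrarily far out. Lemma 2 then excludes distant rising runs, so Theorem 1 gives $s_0=-d'$.

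Similarly the gaps of $\tilde y$ converge to some $\tilde s_0\in\{d',-d'\}$. If $d'>0$, Lemma 2 and (4) exclude $s_0=\tilde s_0=-d'$.

*Comparison with echelons.* If $s_0<s\le L$, then $y_i-si$ attains its maximum at some $i$. There $y_i-y_j\ge s(i-j)$ for all $j$, so
$$\lambda\le H(s)+\sum_{m>i}\big[f_m(mp)-f_m(ms)\big]. \tag{9}$$
If $-L\le s<s_0$, the minimum is attained and the reverse inequality holds there.

If $p>d'$, then (9) with $s=p$ gives $\lambda\le H(p)<\lambda$. Hence $p\le d'$. If $s_0=d'>\max\{p,0\}$, the reverse inequality with $s=\max\{p,0\}$ gives $\lambda\ge H(s)>\lambda$. Hence
$$s_0=d'>0\quad\text{implies}\quad p=d'. \tag{10}$$
Both facts also hold for $q$ and $\tilde s_0$. Therefore $d'\ge d$, and $d'>0$ implies $d'\in\{p,q\}$. This proves $d'=d$, so $\lambda_n\to H(d)$ along the full sequence.

Apply Theorem 2 with a smaller tolerance, as in Theorem 3(iii). Since $H$ restricted to $[0,L]$ has a continuous inverse, the spacing can be taken equal to $d$ for large $n$. The remaining sizes are covered by enlarging $K$.

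Finally let $p>\max\{q,0\}$. If the apex $k=n$ failed for every $K$, there would be a sequence of gaps with $|g_{i_n}-d|>\delta$ and $\min\{i_n,n-i_n\}\to\infty$. Along a subsequence, Theorem 1 gives a falling run within a bounded distance of $i_n$. By (10) for the right end, $\tilde s_0=-d$. This gives a rising run at a large fixed distance from bird $n$, contradicting Lemma 2 and (4). The remaining case is symmetric. ∎

## V. An application to the fixed-wing wake

Consider the horseshoe vortex model of [5], with wingspan $2b$, speed $U$ and circulation $\Gamma$. Set $a=\pi b/4$, $r_0=0.04b$ and $R=r_0^2+D_f|t|/U$, where $D_f$ is the wake diffusion. The benefit is the upwash averaged over the span:
$$f_m(t)=\frac{\Gamma}{8\pi b}\int_{m\beta-b}^{m\beta+b}\big[w(t,\eta+a)-w(t,\eta-a)\big]\,d\eta, \tag{11}$$
where
$$w(t,z)=\frac{tz}{(t^2+r_0^2)\sqrt{z^2+t^2+r_0^2}}-\frac{z}{z^2+R}\Big(1-\frac{t}{\sqrt{z^2+t^2+R}}\Big).$$

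The value used in [5] is $D_f=1.05\times10^{-4}Ub$, and the best lateral spacing found there is approximately $a+b$. We take $\beta=a+b+r_0^2/b$, which is 1.2 mm larger for a Canada goose. The reason is that at exactly $a+b$ the regularized vortex core makes $f_1$ increase on a short interval around $t=0$.

**Lemma 4.** Let $L=3b$, $\beta=a+b+r_0^2/b$ and $0\le D_f\le1.05\times10^{-4}Ub$. Then (11) satisfies Assumptions 1 and 3, with $\bar f_m=O(m^{-2})$ and $f_1(L)>0$. It satisfies Assumption 2 if $D_f>0$, and every $S_m$ is constant if $D_f=0$. The same holds if the interaction is truncated at any range of at least one.

The proof is in the Appendix. Combining it with the previous sections gives the following.

**Corollary 2.** In the setting of Lemma 4, Theorems 1–5 hold whenever $D_f>0$, and a balanced infinite V then exists for every spacing up to 1.5 wingspans. If $D_f=0$, no infinite V is balanced.

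As an illustration, take the two-hop model with $D_f=1.05\times10^{-4}Ub$ and $d=3b$. In units of $\Gamma/(8\pi b)$,
$$f_1(d)\approx0.138,\quad f_2(2d)\approx0.035,\quad S_1(d)\approx6.00,\quad S_2(2d)\approx0.567 .$$
By Proposition 2, a cohesive flock in which every bird saves the same amount has at most 41 members. By Theorem 4, a V of any size emerges, for instance from a line abreast, once the last two birds on each side add efforts of about 2.6% and 0.5% of $H(d)$.

The bound (6) is then below 35 wingspans for all $n$. With this diffusion, which was calibrated on aircraft wakes, it forces straight arms only in large flocks. Smaller flocks have a single apex but may be rounded.

## VI. Conclusion

Maximizing the individual or the total saving does not produce the migratory formations [5]. In the same wake model, and within the gap bound, sharing the saving equally produces echelons and forward V's and no other large-scale shape. Birds flying at suitable constant efforts reach these shapes through the aerodynamic forces alone. Within the family (8), the weaker end determines the spacing, and two long swept arms require equally strong ends.

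Several restrictions remain. Lateral positions are fixed, as in [5], and the convergence results neglect inertia. Gaps are limited to 1.5 wingspans, whereas the observed range quoted in [5] is 0.5 to 4. The constant $K$ in Theorems 2, 3 and 5 comes from compactness and is not explicit. Gaps beyond the peak of the wake benefit, near 1.7 wingspans, would need a different method, since Assumption 1 fails there.

## Appendix: Proof of Lemma 4

Take $b=1$, drop the factor $\Gamma/(8\pi)$, and put $\varepsilon=D_f/U\le1.05\times10^{-4}$. When treating $f_m$, we assume $|t|\le3m$. Write
$$P=t^2+r_0^2,\qquad\sigma=\sqrt{z^2+P},\qquad\rho=\sqrt{z^2+t^2+R}.$$
Let $z_1=m\beta-a-1$, $z_2=z_1+2a$, $z_3=z_1+2$ and $z_4=z_1+2a+2$. For a function $\chi$ of $z$, define
$$\Delta_m\chi=\chi(z_1)-\chi(z_2)-\chi(z_3)+\chi(z_4)=\int\omega(\zeta)\,\chi''(m\beta+\zeta)\,d\zeta .$$
Here $\omega=\mathbf 1_{[-a,a]}*\mathbf 1_{[-1,1]}$ is nonnegative, has mass $\pi$ and is supported in $[-\beta,\beta]$. If $\chi$ is nonnegative and nonincreasing, then
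$$-\chi(z_3)\le\Delta_m\chi\le\chi(z_1). \tag{12}$$

We have $w=\partial_z\Phi$ with $\Phi=t\sigma/P-\ln(\rho+t)$. Hence $f_m=\Delta_m\Phi$, which is Lipschitz, and $S_m=-\Delta_m\ln(z^2+R)$. For $t\ne0$,
$$\kappa_m(t):=-f_m'(t)=\Delta_m\Big[\frac1\rho-\partial_t\frac{t\sigma}{P}+\varepsilon\operatorname{sgn}(t)\,h\Big], \tag{13}$$
where
$$h=\frac1{2\rho(\rho+t)}=\frac12\int_t^\infty(s^2+Q)^{-3/2}ds,\qquad Q=z^2+R.$$
Extending the integral to $\mathbb R$ gives $0<h\le Q^{-1}$, $0\le-h_Q\le Q^{-2}$ and $0\le h_{QQ}\le2Q^{-3}$. Thus $h$ decreases in $z>0$, and $|h_{zz}|\le8z^{-4}$.

**Step 1: Assumption 2.** The decrease of $S_m$ is essentially Lemma 1 of [5]. For $t>0$ we have $S_m'=-\varepsilon\Delta_m(z^2+R)^{-1}$, which vanishes if $\varepsilon=0$. For $m\ge2$, the function $(z^2+R)^{-1}$ is convex on $[z_1,z_4]$ because $3z^2>R$. For $m=1$,
$$\Delta_1(z^2+R)^{-1}\ge(z_1^2+R)^{-1}-z_2^{-2}-z_3^{-2}>500 .$$
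So we can take $\gamma=500\varepsilon$.

**Step 2: the case $m\ge2$.** The second $z$-derivative of the bracket in (13) is
$$\frac{3z^2}{\rho^5}+\frac{3t^2}{\sigma^5}-\frac1{\rho^3}-\frac1{\sigma^3}+\varepsilon\operatorname{sgn}(t)\,h_{zz}.$$
Let $r=\sqrt{t^2+z^2}$. For $j=3,5$, both $\rho^{-j}$ and $\sigma^{-j}$ lie between $r^{-j}(1-jR/(2r^2))$ and $r^{-j}$. The expression above is therefore $r^{-3}(1+\theta)$, with
$$|\theta|\le7.5\,R/r^2+8\varepsilon r^3/z^4 .$$
Here $z\ge1.78(m-1)$, $r^3\le44z^3$ and $R/r^2\le r_0^2/z^2+\varepsilon/(2z)$. These give $|\theta|\le0.03/(m-1)$, so
$$\Big|\frac{\kappa_m(t)}{I_m(t)}-1\Big|\le\frac{0.03}{m-1},\qquad I_m(t)=\int\frac{\omega(\zeta)\,d\zeta}{\big(t^2+(m\beta+\zeta)^2\big)^{3/2}}. \tag{14}$$
In particular $\kappa_m>0$. When we compare $\kappa_m$ with $\kappa_{m+1}$, the errors in (14) cost a factor of at most $1+0.1/m$. We claim that
$$\kappa_m(t)\ge\kappa_{m+1}(t')\qquad\text{if }|t|\le|t'|\le3(m+1), \tag{15}$$
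$$m\,\kappa_m(ms)\ge(m+1)\,\kappa_{m+1}\big((m+1)s\big)\qquad\text{if }|s|\le3 . \tag{16}$$

For (15), put $z=m\beta+\zeta$. Then $(z+\beta)^2-z^2\ge1.5m\beta^2$ and $t^2+z^2\le5.1m^2\beta^2$. Hence $I_m(t)\ge(1+0.29/m)I_{m+1}(t')$.

For (16), write $mI_m(ms)=m^{-2}\int\omega(\zeta)\,(s^2+(\beta+\zeta/m)^2)^{-3/2}d\zeta$. For $|\zeta|\le\beta$,
$$\beta+\frac{\zeta}{m}\le\frac{(m+1)^2}{m(m+2)}\Big(\beta+\frac{\zeta}{m+1}\Big).$$
Therefore
$$\frac{mI_m(ms)}{(m+1)I_{m+1}((m+1)s)}\ge\frac{m(m+2)^3}{(m+1)^4}\ge1+\frac1m .$$

Assumption 3(b) follows from (15). For 3(a), let $s>0$ and $W(t)=f_m(t)-f_{m+1}(t+s)$. We need $W(t)\ge W(ms)$ on $[-ms,ms]$. By (15), $W$ is nonincreasing on $[0,ms]$. For $t<0$, monotonicity of $f_{m+1}$, (15) and (16) give in turn
$$W(t)\ge D_m(t)\ge D_m(0)\ge W(ms).$$
For $s<0$, apply the same argument to the functions $-f_m(-t)$, which also satisfy (15) and (16).

**Step 3: the case $m=1$.** Now $z_1=r_0^2$. Using $\sigma-z=P/(\sigma+z)$,
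$$\frac1\sigma-\partial_t\frac{t\sigma}{P}=\psi+\frac{P-2r_0^2}{P^2}\,z,\qquad
\psi=\frac1{\sigma+z}-\frac{r_0^2}{\sigma(\sigma+z)^2}=\frac{t^2+z^2+\sigma z}{\sigma(\sigma+z)^2}.$$
The operator $\Delta_1$ annihilates the linear term. The function $1/\sigma-1/\rho$ is nonnegative, nonincreasing in $z$, and at most $\varepsilon|t|/(2P^{3/2})<0.013$. By (12) and (13),
$$\kappa_1(t)\ge\Delta_1\psi-\frac{\varepsilon|t|}{2P^{3/2}}-\frac{\varepsilon}{R}. \tag{17}$$
For $t>0$, the last term can be replaced by $\varepsilon/4$. Also $\varepsilon/R<0.066$ always, and $\varepsilon/R<0.0581$ for $|t|\ge2$.

Let $|t|\le0.9$. At $z=z_1$ we have $\sigma\le1$, so $t^2+z_1^2+\sigma z_1\ge\sigma^3$. Hence $\psi(z_1)\ge(1+r_0)^{-2}>0.924$. Since $0<\psi\le1/(2z)$,
$$\kappa_1\ge0.924-\tfrac1\pi-\tfrac14-0.013-0.066>0.27 .$$

Let $0.9\le|t|\le3$. By (12), the first two terms of (17) sum to at least $T(t)-0.002|t|^{-3}$, where
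$$T(t)=\Delta_1\frac1{\sigma+z}=\frac{\Delta_1\sigma}{P}=\int\omega\,\sigma^{-3}d\zeta .$$
This function decreases in $|t|$. Evaluating four square roots at each point gives $T(2)>0.179$, $T(2.5)>0.112$ and $T(3)>0.074$. We obtain:

| range of $t$ | $[-3,-2.5]$ | $[-2.5,-2]$ | $[-2,2]$ | $[-0.9,0.9]$ | $[2,3]$ |
|---|---|---|---|---|---|
| lower bound on $\kappa_1$ | 0.015 | 0.053 | 0.11 | 0.27 | 0.07 |

In particular $c=0.015$ works. Next, $I_2(t)=\Delta_2[1/(r+z)]$ decreases in $|t|$, with $I_2(0)<0.093$, $I_2(2)<0.053$, $I_2(4)<\pi/64$ and $I_2(5)<0.014$. By (14):

| $\lvert t\rvert$ at least | 0 | 2 | 4 | 5 |
|---|---|---|---|---|
| upper bound on $\kappa_2$ | 0.1 | 0.055 | 0.051 | 0.015 |

Assumption 3(a) requires that $\kappa_1(\tau)-\kappa_2(\tau+s)$ have a nonnegative integral over the interval with endpoints $t$ and $s$. The integrand is nonnegative if $|\tau|\le2$. It is also nonnegative if $\tau$ has the sign of $s$, since then $|\tau+s|\ge2|\tau|$. The remaining $\tau$ form a set of length at most 1 and contribute at least $-0.1$. If there are any, the interval contains $[-0.9,0.9]$, which contributes more than $0.3$.

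For Assumption 3(b), $\kappa_1-\kappa_2$ is positive on $[-2,3]$. The part of $[t,t']$ in $[-3,-2]$ contributes at least $-0.055$ to its integral. If that part is nonempty, $[t,t']$ contains $[-0.9,0]$, which contributes more than $0.15$. Hence $D_1(t)>D_1(t')$.

**Step 4: sign, summability and truncation.** For $t>0$, using $\sigma\le\rho$ and $z^2=\rho^2-t^2-R$,
$$\Phi_{zz}=\frac t{\sigma^3}-\frac1{\rho(\rho+t)}+\frac{z^2(2\rho+t)}{\rho^3(\rho+t)^2}\ \ge\ \frac{1-2R/\rho^2}{\rho(\rho+t)} .$$
This is positive at $t=3m$. Thus $f_m(3m)>0$, and by monotonicity $f_m>0$ on $[-3m,3m]$. For $m\ge2$,
$$\bar f_m\le S_m(3m)\le S_m(0)\le\frac{2\pi}{(m-1)^2\beta^2},$$
which completes Assumption 1.

Finally, suppose that $f_m$ is set to zero for $m>m_0$. The only new comparison in Assumption 3 is at $m=m_0$. There (a) is trivial, and (b) follows from the strict decrease of $f_{m_0}$. ∎
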